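\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rm}{\mathbb{R}^m}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Generic minimizing behavior beyond stratification: normal forms for nonsmooth programs and noisy gradient methods}
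\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent\textbf{Abstract.}
We study the functions built from $C^{1,1}$ maps and locally Lipschitz definable maps by composition, concatenation and continuous branching. They include all continuous piecewise-$C^2$ functions and need not be Whitney stratifiable. We prove that, after almost every linear tilt, each critical point of such a function is isolated and has a normal form. Up to a higher-order error, the function is the sum of a nondegenerate quadratic form and a definable homogeneous function with no critical point off the origin. The proof rests on a substitute for Verdier's condition that is stable under the three operations. As an application, consider the stochastic gradient method driven by automatic differentiation, with stepsizes $ck^{-\theta}$, $0<\theta<1$. For almost every tilt and every initialization, it converges almost surely on the event that it stays bounded. If Gaussian noise of any positive variance is added to the gradients, the limit is a local minimizer with quadratic growth. No Clarke regularity, interface condition or dimension-dependent smoothness is required. Lastly, active manifolds, on which the definable theory relies, can fail to exist for a set of tilts of positive measure.
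\end{quotation}

\section{Introduction}

\paragraph{Background and objectives.}
On a nonsmooth program, automatic differentiation returns a selection of a conservative field \cite{BP20,BP21}. Most consequences of this principle for optimization have been obtained for semialgebraic functions, or more generally for functions definable in an o-minimal structure. These functions can be stratified into finitely many manifolds on which they are smooth \cite{DDKL}.

Traor\'e \cite{Tra} showed that the first-order theory survives for continuous piecewise-$C^p$ functions. Their piecewise gradients are selections of conservative fields \cite[Theorem~3.2]{Tra}, although their graphs may admit no Whitney stratification \cite[Theorem~5.5]{Tra}. On $\Rm$, bounded iterates of the stochastic piecewise-gradient method approach the conservative critical set if $p\geq m$. They approach the Clarke critical set if, in addition, $p\geq2$, the interfaces between the pieces are negligible, and the stepsize scaling and the initialization are generic \cite[Theorems~4.2 and~4.3]{Tra}.

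Stratification gives much more than this. Write
\[
f_v=f-\ip{v}{\cdot}
\]
for the \emph{tilt} of $f$ by $v\in\Rm$. If $f$ is semialgebraic and $v$ is generic, then $f_v$ has finitely many critical points, and each lies on an active manifold along which second-order analysis applies \cite{DIL,BHS24}. For Clarke regular functions, this structure forces the perturbed subgradient method to converge to local minimizers \cite{DDJ,BHS24}. Mere criticality is a weak guarantee for a nonsmooth loss, since a Clarke critical point can have a direction of linear descent. Generic tilts arise in practice when a penalty $\frac{\lambda}{2}|x-w|^2$ is added and its center $w$ is drawn from a density.

We therefore have three objectives: (i) to find a structure shared by piecewise smooth and definable functions that is preserved when they are combined; (ii) to deduce from it a description of all critical points of a generic tilt; and (iii) to prove convergence to local minimizers, without Clarke regularity, for a noisy gradient method.

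\paragraph{Results and related work.}
We call \emph{program} any map obtained from $C^{1,1}$ maps and locally Lipschitz definable maps by composition, concatenation and continuous branching, together with the field produced by the chain rule; see Definition~\ref{def:program}. A program may mix arbitrary smooth functions with ReLU, norms and eigenvalues of symmetric matrices.

For the first objective, Theorem~\ref{thm:models} shows that every program has finitely many \emph{smooth models}. In a model, the role of a stratum is played by the zero set of a $C^{1,1}$ map $H$, which may be a Cantor set. Verdier's condition is replaced by an inequality involving $H$ and its derivative.

The main result, Theorem~\ref{thm:main}, meets the second objective. For every real-valued program $f$ and almost every $v$, each critical point $\bar x$ of $f_v$ has polynomial coordinates $(y,z)$ in which
\[
f_v(x)=f_v(\bar x)+\tfrac12\ip{Qy}{y}+h(z)+o(|y|^2+|z|),
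\]
with matching estimates for the field. Here $Q$ is invertible, and $h$ is definable, positively homogeneous and without critical points off the origin. In particular, the critical points are isolated and satisfy the {\L}ojasiewicz inequality with exponent $1/2$.

The closest earlier result is the semialgebraic theorem of Drusvyatskiy, Ioffe and Lewis \cite{DIL}, together with its version for Clarke critical points of definable functions \cite{BHS24}. Normal forms for continuous selections go back to \cite{JP,APS}, where the active gradients are assumed to be affinely independent. A tilt cannot create this independence, because it does not change the differences between the pieces. Piecewise-$C^{1,1}$ functions are locally differences of convex functions, so for them generic local finiteness of the critical set can also be deduced from \cite{PZ,FPR}. Our use of Stampacchia's lemma is modelled on its use in \cite{Tra}.

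Theorem~\ref{thm:sgd} meets the third objective. Take almost any tilt, any initialization, and stepsizes such as $c(k+1)^{-\theta}$ with $0<\theta<1$. Then bounded runs of the stochastic method converge almost surely. With added Gaussian noise, they converge to local minimizers with quadratic growth, and every local minimizer is the limit with positive probability. We make no claim about a prescribed tilt such as $v=0$. The statement on minimizers does not cover stepsizes of order $1/k$.

Avoidance of saddle points originates in \cite{Pem,BD}. For generic definable functions, it yields convergence to minimizers under weak convexity \cite{BHS24} or Clarke regularity \cite{DDJ}, and ReLU losses generally have neither property. Without regularity, the sharply repulsive points of \cite{BHS24} appear. Li and Hu \cite{LH} give a bounded-noise counterexample at such points and prove avoidance under Gaussian noise; see also \cite{Li}. In the definable case, Theorem~\ref{thm:sgd} overlaps with these works. Its proof treats all nonminimizing points of a generic tilt, and uses no active manifold and no angle condition. Section~\ref{sec:strat} shows that doing without active manifolds is necessary, even for convex piecewise-$C^\infty$ functions with negligible interface.

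\section{Preliminaries}

We write $|\cdot|$ for Euclidean and operator norms and $F'$ for the derivative of $F$. A map is $C^{1,1}$ if its derivative is locally Lipschitz. The Clarke subdifferential is denoted by $\partial^c$. The letters $c$ and $C$ denote positive constants that may change from line to line.

We fix an o-minimal structure on the real field, for instance the semialgebraic sets. We use the monotonicity theorem, smooth cell decomposition, definable choice and dimension theory \cite{vdD}. A \emph{definable curve} is a definable map on an interval. It is $C^1$ outside a finite set.

\subsection{Programs and their fields}

A \emph{pair} $(F,D)$ consists of a locally Lipschitz map $F\colon\Rm\to\R^q$ and a locally bounded, graph-closed map $D\colon\Rm\rightrightarrows\R^{q\times m}$ with nonempty values. It is \emph{conservative} if, along every Lipschitz curve $\gamma$ and for almost every $t$,
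\[
(F\circ\gamma)'(t)=A\dot\gamma(t)\qquad\forall A\in D(\gamma(t)).
\]
The same terms are used on open subsets of $\Rm$. When $q=1$ we identify rows with vectors. In that case a conservative pair satisfies $\partial^cF\subset\conv D$ \cite[Corollary~1]{BP21}.

\begin{definition}[Programs]\label{def:program}
\emph{Programs} form the smallest class of pairs that contains $(F,F')$ for every $C^{1,1}$ map $F$, contains every definable conservative pair, and is closed under the following operations.
\begin{enumerate}
\item \emph{Composition:} $F_2\circ F_1$, with the field $x\mapsto D_2(F_1(x))D_1(x)$.
\item \emph{Concatenation:} $(F_1,F_2)$, with the field $x\mapsto D_1(x)\times D_2(x)$.
\item \emph{Branching:} given $(F_j,D_j)$ for $1\leq j\leq J$, any continuous $F$ such that $I(x)=\{j:F_j(x)=F(x)\}$ is never empty, with the field $x\mapsto\bigcup_{j\in I(x)}D_j(x)$.
\end{enumerate}
\end{definition}

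Branching does produce a pair. Indeed, $F$ is locally Lipschitz \cite[Section~4.1]{Sch}, and $I(x')\subset I(x)$ for $x'$ near $x$.

\begin{remark}
A continuous piecewise-$C^2$ function in the sense of \cite{Tra} is obtained by one branching among smooth functions. Its piecewise gradient is a Borel selection of the resulting field, whatever the underlying Borel partition.
\end{remark}

\subsection{Nondegenerate critical points}

Let $\bar x\in\Rm$, let $\Rm=T\oplus N$ be an orthogonal decomposition, and let $B\colon T\to N$ be a homogeneous quadratic map. Either subspace may be trivial. For $x=\bar x+a+b$ with $a\in T$ and $b\in N$, set
\begin{equation}\label{eq:chart}
y=a+B'(a)^{\top}b,\qquad z=b-B(a),\qquad \rho=|y|^2+|z|.
\end{equation}
The polynomial map $\chi=(y,z)$ satisfies $\chi'(\bar x)=\Id$. As $x\to\bar x$, we have $y=a+o(|a|)$, $|b|=O(\rho)$ and $|x-\bar x|^2=O(\rho)$. Up to an error $O(\rho)$, the matrix $\chi'-\Id$ is skew-symmetric and of size $O(|a|)$. Hence
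\begin{equation}\label{eq:orth}
(\chi')^{-1}=(\chi')^{\top}+O(\rho).
\end{equation}

A \emph{sharp cone} on $N$ is a conservative pair $(h,G)$ on $N\setminus\{0\}$ with two properties. First, $h\colon N\to\R$ is Lipschitz, definable and positively homogeneous. Second, the sets $G(z)\subset N$ are convex, satisfy $G(tz)=G(z)$ for $t>0$, and do not contain $0$.

\begin{definition}\label{def:nondeg}
Let $(\varphi,\Delta)$ be a real-valued conservative pair with convex values. A point $\bar x$ is \emph{critical} if $0\in\Delta(\bar x)$. A critical point is \emph{nondegenerate} if there are coordinates \eqref{eq:chart}, an invertible symmetric operator $Q$ on $T$ and a sharp cone $(h,G)$ on $N$ such that, as $x\to\bar x$:
\begin{enumerate}
\item[(N1)] $\varphi(x)=\varphi(\bar x)+\frac12\ip{Qy}{y}+h(z)+o(\rho)$;
\item[(N2)] $y'(x)g=Qy+o(|y|)+O(|z|)$, uniformly in $g\in\Delta(x)$;
\item[(N3)] along points $x\neq\bar x$ with $|z|\geq|y|^2$ and vectors $g\in\Delta(x)$, every cluster point $(\zeta,\bar g)$ of $(z/|z|,g)$ satisfies $\bar g\in G(\zeta)$.
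\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:conseq}
Near a nondegenerate critical point $\bar x$,
\begin{equation}\label{eq:KL}
\dist(0,\Delta(x))^2\geq c\big(|x-\bar x|^2+|\varphi(x)-\varphi(\bar x)|\big).
\end{equation}
If $Q$ has a negative eigenvalue or $h$ takes a negative value, then $\bar x$ is not a local minimizer. Otherwise $Q$ is positive definite, $h>0$ on $N\setminus\{0\}$, and $\varphi(x)\geq\varphi(\bar x)+c|x-\bar x|^2$ near $\bar x$.
\end{lemma}

\begin{proof}
Let $x\neq\bar x$ be close to $\bar x$ and let $g\in\Delta(x)$. If $|z|\leq|y|^2$, then (N2) gives $|g|\geq c|y|$. Otherwise (N3) gives $|g|\geq c$. In both cases $|g|^2\geq c\rho$, and \eqref{eq:KL} follows from (N1).

If $h\geq0$ and $h(z)=0$ for some $z\neq0$, then $0\in\partial^ch(z)\subset G(z)$, which is excluded. The remaining assertions now follow from (N1).
\end{proof}

\subsection{Technical results}

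We need the following forms of Rademacher's theorem, Stampacchia's lemma and the area formula \cite[Chapter~3]{EG}.

\begin{fact}\label{fact:gmt}
A locally Lipschitz map on a $C^1$ manifold is differentiable almost everywhere, and its differential vanishes at almost all of its zeros. If the manifold has dimension $m$ and the map takes values in $\Rm$, then null sets have null images. So does the set where the differential exists and is singular.
\end{fact}

The next two lemmas are standard in definable geometry. The second is a version of the projection formula; compare \cite{DDKL,BP21}.

\begin{lemma}\label{lem:omin}
\textup{(a)} Let $Z\subset\R^k\times\R^l$ be definable. The set of $a\in\R^k$ for which the fiber $(\cl Z)_a$ differs from $\cl(Z_a)$ is definable and has dimension less than $k$.

\textup{(b)} Let $u(\tau,t)$ be definable, with $\tau$ in an interval and $t>0$. Suppose that it has a finite limit $u_0(\tau)$ as $t\to0$. Then $\partial_\tau u(\tau,t)\to u_0'(\tau)$ for all but finitely many $\tau$.
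\end{lemma}

\begin{proof}
(a) If the two sets differ, some open ball $O$ with rational center and radius meets $(\cl Z)_a$ and misses $Z_a$. Then $a\in\cl X\setminus X$ for the definable set $X=\{a':Z_{a'}\cap O\neq\varnothing\}$. These countably many frontiers are null. A null definable set has dimension less than $k$.

(b) We may assume that $u$ is real-valued. By cell decomposition, for all but finitely many $\tau$, the function $u$ is $C^1$ on a product of a neighborhood of $\tau$ with an interval $(0,t_0)$. By monotonicity, $\partial_\tau u(\tau,t)$ has a limit in $[-\infty,\infty]$ as $t\to0$. Apply (a) to the graph of $\arctan\partial_\tau u$. For all but finitely many $\tau$, this limit is then a joint limit at $(\tau,0)$. By the mean value theorem, it equals $u_0'(\tau)$ wherever $u_0$ is differentiable.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $N$ be a Euclidean space, let $s\colon N\to\R$ be Lipschitz and definable, and let $\widehat G\colon N\rightrightarrows N$ be definable. Suppose that every definable curve $(\zeta,g)$ in the graph of $\widehat G$ satisfies $(s\circ\zeta)'=\ip{g}{\dot\zeta}$ outside a finite set. Then the graph of $\conv\widehat G$ has dimension at most $\dim N$, and $\conv\widehat G$ satisfies the chain rule for $s$ along Lipschitz curves.
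\end{lemma}

\begin{proof}
Let $S$ be a $C^1$ cell on which $s$ is $C^1$. Consider the points $\zeta\in S$ at which the inclusion
\begin{equation}\label{eq:proj}
\widehat G(\zeta)\subset\nabla_Ss(\zeta)+(T_\zeta S)^\perp
\end{equation}
fails. If they had interior in $S$, definable choice would give a continuous selection violating \eqref{eq:proj} on an open subset of $S$. A definable curve in $S$ that is not orthogonal to the discrepancy would then contradict the hypothesis. By induction on dimension, $N$ therefore has a finite partition into $C^1$ cells on which $s$ is $C^1$ and \eqref{eq:proj} holds.

The right-hand side of \eqref{eq:proj} is an affine space of dimension $\dim N-\dim S$, which gives the dimension bound. Now let $\gamma$ be a Lipschitz curve. At almost every $t$, both $\gamma$ and $s\circ\gamma$ are differentiable, and $t$ is not isolated in $\gamma^{-1}(S)$, where $S$ is the cell of $\gamma(t)$. At such a time, $\dot\gamma$ is tangent to $S$ and $(s\circ\gamma)'=\ip{\nabla_Ss}{\dot\gamma}$. The chain rule follows from \eqref{eq:proj}.
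\end{proof}

\section{Programs have finitely many smooth models}

A \emph{Legendrian cone} is a definable set $K$ of triples $(w,s,\Lambda)\in\R^r\times\R^q\times\R^{q\times r}$ with two properties. It is invariant under $(w,s,\Lambda)\mapsto(tw,ts,\Lambda)$ for $t>0$, and every definable curve in $K$ satisfies $\dot s=\Lambda\dot w$ outside a finite set. No condition is imposed on its dimension.

\begin{definition}[Smooth model]\label{def:model}
Let $\widetilde F$ and $H$ be $C^{1,1}$ maps on an open set containing $\bar x$, with $H(\bar x)=0$. We call $(\widetilde F,H)$ a \emph{model} of the pair $(F,D)$ at $\bar x$ if the following conditions hold.
\begin{enumerate}
\item[(M1)] There is $C$ such that, for all $x$ near $\bar x$, all $A\in D(x)$ and all $u\in\Rm$,
\[
|F(x)-\widetilde F(x)|\leq C|H(x)|,\qquad
|(A-\widetilde F'(x))u|\leq C\big(|H'(x)u|+|H(x)||u|\big).
\]
\item[(M2)] There is a Legendrian cone $K$ with the following property. Suppose that $x_\ell\to\bar x$, $t_\ell\to0^+$, $A_\ell\in D(x_\ell)$, and
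\[
H(x_\ell)/t_\ell\to w,\qquad (F-\widetilde F)(x_\ell)/t_\ell\to s,\qquad A_\ell\to A.
\]
Then $A=\widetilde F'(\bar x)+\Lambda H'(\bar x)$ for some $\Lambda$ with $(w,s,\Lambda)\in K$.
\end{enumerate}
\end{definition}

When $H$ is a submersion, (M1) is the Verdier-type estimate used in \cite{BHS24,DDJ}. We make no assumption on the rank of $H'$, so no transversality is needed to compose models.

\begin{theorem}\label{thm:models}
For every program there is a finite list of couples $(\widetilde F,H)$ that contains a model at each point of $\Rm$. Moreover, every program is conservative.
\end{theorem}

\begin{proof}
The first three steps prove the first assertion by induction on the construction of the program. Each operation turns finite lists into a finite list.

\step{First step: smooth maps, concatenation and branching.}
A $C^{1,1}$ map $F$ has the model $(F,0)$ everywhere, with $K=\{0\}$. For a concatenation, concatenate the models and take the product of the cones, with block-diagonal matrices.

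For a branching, let $I=I(\bar x)$ and fix $i\in I$. Let $(\widetilde F_j,H_j)$ be a model of $F_j$ at $\bar x$, with cone $K_j$. Set
\[
\widetilde F=\widetilde F_i,\qquad H=(H_j,\widetilde F_j-\widetilde F_i)_{j\in I}.
\]
Then $H(\bar x)=0$. For $x$ near $\bar x$, each $A\in D(x)$ belongs to $D_j(x)$ for some $j\in I(x)\subset I$. At $x$ we have
\[
F-\widetilde F=(F_j-\widetilde F_j)+(\widetilde F_j-\widetilde F_i),\qquad
A-\widetilde F'=(A-\widetilde F_j')+(\widetilde F_j-\widetilde F_i)'.
\]
This gives (M1). For (M2), write the values of $H$ as $w=(w_j,e_j)_{j\in I}$ and pass to a subsequence along which $j$ is constant. The required cone is the union over $j\in I$ of the triples $(w,s_j+e_j,\Lambda)$, where $(w_j,s_j,\Lambda_j)\in K_j$ and $\Lambda$ is the linear map $\hat w\mapsto\Lambda_j\hat w_j+\hat e_j$.

\step{Second step: composition.}
Let $(\widetilde F_1,H_1)$ be a model of $F_1$ at $\bar x$, and let $(\widetilde F_2,H_2)$ be a model of $F_2$ at $\bar p=F_1(\bar x)=\widetilde F_1(\bar x)$. Denote their cones by $K_1$ and $K_2$. Set
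\[
\widetilde F=\widetilde F_2\circ\widetilde F_1,\qquad H=(H_1,H_2\circ\widetilde F_1).
\]
For $x$ near $\bar x$, put $p=F_1(x)$ and $\tilde p=\widetilde F_1(x)$. Both $|p-\tilde p|$ and $|H_2(p)|$ are at most $C|H(x)|$. The first inequality in (M1) follows.

Let $A_1\in D_1(x)$, $A_2\in D_2(p)$, $\tilde u=\widetilde F_1'(x)u$ and $\varepsilon=|H'(x)u|+|H(x)||u|$. Since $H_2'$ and $\widetilde F_2'$ are locally Lipschitz,
\begin{gather*}
|A_1u-\tilde u|\leq C\varepsilon,\qquad |(\widetilde F_2'(p)-\widetilde F_2'(\tilde p))\tilde u|\leq C\varepsilon,\\
|(A_2-\widetilde F_2'(p))\tilde u|\leq C\big(|H_2'(\tilde p)\tilde u|+|H(x)||u|\big)\leq C\varepsilon.
\end{gather*}
As $A_2$ is bounded, we obtain $|(A_2A_1-\widetilde F'(x))u|\leq C\varepsilon$.

Now take a sequence as in (M2), with $w=(w_1,w_2)$. Let $L=H_2'(\bar p)$ and $P=\widetilde F_2'(\bar p)$. Along a subsequence, both matrix factors converge, and
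\[
(F_1-\widetilde F_1)(x_\ell)/t_\ell\to s_1,\qquad (F_2-\widetilde F_2)(p_\ell)/t_\ell\to s_2.
\]
Then $H_2(p_\ell)/t_\ell\to w_2+Ls_1$. The two models provide
\[
(w_1,s_1,\Lambda_1)\in K_1,\qquad (w_2+Ls_1,s_2,\Lambda_2)\in K_2.
\]
The conclusion of (M2) holds with
\[
s=s_2+Ps_1,\qquad \Lambda=\big[(P+\Lambda_2L)\Lambda_1,\ \Lambda_2\big].
\]
Let $K$ be the set of all triples $(w,s,\Lambda)$ obtained from $K_1$ and $K_2$ by these formulas. It is definable and invariant under dilations. By definable choice, a definable curve in $K$ comes from definable curves in $K_1$ and $K_2$. Outside a finite set,
\[
\dot s=\Lambda_2(\dot w_2+L\Lambda_1\dot w_1)+P\Lambda_1\dot w_1=\Lambda\dot w.
\]
Thus $K$ is a Legendrian cone.

\step{Third step: definable pairs.}
The argument combines the usual proof that Verdier's condition is generic \cite{Loi} with the chain rule for definable limits of gradients \cite{Sche}.

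Let $S$ be a $C^2$ cell of dimension $k$ on which $F$ is $C^2$. We find one couple that is a model at all points of $S$ outside a definable set of smaller dimension. Induction on dimension then gives a finite list.

After a permutation of coordinates, $S$ is a $C^2$ graph over an open set $O\subset\R^k$. The second step is local, so we may flatten this graph and assume that $S=O\times\{0\}$. For $x=(a,b)\in O\times\R^{m-k}$, take $\widetilde F(a,b)=F(a,0)$ and $H(a,b)=b$. Subtracting $(\widetilde F,\widetilde F')$ from the pair, we may also assume that $\widetilde F=0$.

Write $A=[A_1,\ldots,A_k,\Lambda]$, where the $A_i$ are the first $k$ columns. Let $Z$ be the definable set of all tuples
\[
\big(a,\ t,\ b/t,\ F(a,b)/t,\ \Lambda,\ r\big),\qquad t>0,\quad A\in D(a,b),\quad r_i=\frac{t}{t+|A_i|}.
\]
Let $Z^0$ be the section of $\cl Z$ at $t=0$. Let $O'$ be the set of $a\in O$ with $(\cl Z)_a=\cl(Z_a)$. By Lemma~\ref{lem:omin}(a), $\dim(O\setminus O')<k$.

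Consider a definable curve $\tau\mapsto(a,w,s,\Lambda,r)$ in $Z^0$ with $a(\tau)\in O'$. The distance from $(w,s,\Lambda,r)(\tau)$ to the fiber $Z_{a(\tau),t}$ has lower limit zero as $t\to0$. By monotonicity it tends to zero. Hence we can choose $w(\tau,t)$ and $A(\tau,t)\in D(a(\tau),tw(\tau,t))$ definably, so that the corresponding tuples of $Z$ converge to the curve as $t\to0$.

For fixed $t$, apply the chain rule to $\tau\mapsto(a(\tau),tw(\tau,t))$. Outside a set of dimension at most one in the $(\tau,t)$-plane,
\[
\partial_\tau s=t^{-1}\sum_iA_i\dot a_i+\Lambda\,\partial_\tau w.
\]
Lemma~\ref{lem:omin}(b) then gives, for all but finitely many $\tau$,
\begin{equation}\label{eq:wing}
\lim_{t\to0}\ t^{-1}\sum_iA_i(\tau,t)\dot a_i(\tau)=\dot s(\tau)-\Lambda(\tau)\dot w(\tau).
\end{equation}

We use \eqref{eq:wing} twice. First let $a\in O'$ be constant. We see that the set $K_a$ of all limits of $(b_\ell/t_\ell,F(x_\ell)/t_\ell,\Lambda_\ell)$, as $x_\ell\to(a,0)$ and $t_\ell\to0^+$, is a Legendrian cone.

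Next let $O_i$ be the set of $a\in O'$ over which $Z^0$ has a point with $r_i=0$. If $O_i$ had interior, we could choose a curve with $r_i=0$ along which $\dot a$ is the $i$th basis vector. By \eqref{eq:wing}, $A_i/t$ would stay bounded, contradicting $r_i(\tau,t)\to0$. Hence $\dim O_i<k$.

Finally, let $a\in O'\setminus\bigcup_iO_i$. We claim that $|A_i|\leq C|b|$ near $(a,0)$. Otherwise $|A_{i,\ell}|>\ell|b_\ell|$ along some sequence tending to $(a,0)$. With $t_\ell=|A_{i,\ell}|/\ell$, the tuples are bounded and accumulate at a point of $Z^0$ with $r_i=0$, which is impossible. The claim and the local Lipschitz continuity of $F$ give (M1). The claim also shows that $A_i=0$ in every limit, so (M2) holds with $K_a$.

\step{Fourth step: conservativity.}
Let $\gamma$ be a Lipschitz curve. For each couple in the list, $(H,F-\widetilde F)\circ\gamma$ has zero derivative at almost all of its zeros, by Fact~\ref{fact:gmt}. Thus, at almost every time when this couple is a model at $\gamma(t)$, (M1) gives $A\dot\gamma=\widetilde F'(\gamma)\dot\gamma=(F\circ\gamma)'$ for all $A\in D(\gamma(t))$.
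\end{proof}

\section{Almost every tilt of a program is nondegenerate}

\begin{theorem}[Main result]\label{thm:main}
Let $(f,D)$ be a real-valued program on $\Rm$. There is a Lebesgue-null set $\mathcal N\subset\Rm$ such that, for every $v\notin\mathcal N$, all critical points of $(f_v,\conv D-v)$ are nondegenerate.

In particular, for such $v$, bounded sets contain finitely many critical points, inequality \eqref{eq:KL} holds near each of them, and $f_v$ grows at least quadratically near each local minimizer.
\end{theorem}

\begin{proof}
The critical set is closed and contains the local minimizers. The last assertions therefore follow from the first one and Lemma~\ref{lem:conseq}. We prove the first one in four steps.

\step{First step: the exceptional set.}
Let $(\tilde f,H)$ belong to the list in Theorem~\ref{thm:models}, and let $H_0$ consist of $d\geq0$ components of $H$. The set
\[
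M=\{x:H_0(x)=0,\ \operatorname{rank}H_0'(x)=d\}
\]
is empty or a $C^{1,1}$ manifold of dimension $m-d$. Let $P_x$ be the orthogonal projector onto $T_xM$. Define the locally Lipschitz map
\[
\Gamma\colon M\times\R^d\to\Rm,\qquad \Gamma(x,\lambda)=\nabla\tilde f(x)+H_0'(x)^\top\lambda.
\]

Call $x\in M$ \emph{typical} if two conditions hold. The restrictions of $\nabla\tilde f$ and $H'$ to $M$ are differentiable at $x$. Moreover, if the map $p\mapsto H'(p)P_p$ on $M$ vanishes at $x$, then so does its differential. By Fact~\ref{fact:gmt}, almost every point of $M$ is typical.

For $x\in M$ and a unit vector $\zeta\perp T_xM$, let $G_x(\zeta)$ be the set of limits of sequences
\begin{equation}\label{eq:blow}
g_\ell\in D(p_\ell+t_\ell\zeta_\ell),\qquad p_\ell\in M,\quad |p_\ell-x|^2<2t_\ell,\quad t_\ell\to0^+,\quad\zeta_\ell\to\zeta.
\end{equation}
For fixed $x$, the map $G_x$ has nonempty values and a compact graph. Since the inequality in \eqref{eq:blow} is strict, the existence of such a sequence is a countable intersection of open conditions on $(x,\zeta,g)$. By Carath\'eodory's theorem, the set
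\[
\mathcal B=\{(x,\lambda):\Gamma(x,\lambda)\in\conv G_x(\zeta)\text{ for some unit }\zeta\perp T_xM\}
\]
is thus a projection of a Borel set, and hence Lebesgue measurable. Let $\mathcal B_0$ be the union of those fibers $\mathcal B\cap(\{x\}\times\R^d)$ that are null in $\R^d$. By Fubini's theorem, $\mathcal B_0$ is null.

Take the images under $\Gamma$ of three sets: $\mathcal B_0$, the set of $(x,\lambda)$ with $x$ not typical, and the set where $\Gamma$ has a singular differential. These images are null by Fact~\ref{fact:gmt}. Let $\mathcal N$ be their union over the finitely many choices of $(\tilde f,H)$ and $H_0$.

\step{Second step: the tangent directions.}
Let $v\notin\mathcal N$ and $v\in\conv D(\bar x)$. Translate so that $\bar x=0$. Choose a model $(\tilde f,H)$ at $0$ from the list, and set $T=\ker H'(0)$ and $N=T^\perp$. Choose $H_0$ so that the rows of $H_0'(0)$ form a basis of $N$. Then $0\in M$ and $T_0M=T$.

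At $x=0$, condition (M1) gives $\conv D(0)\subset\nabla\tilde f(0)+N$. Hence $v=\Gamma(0,\lambda)$ for some $\lambda$. By the definition of $\mathcal N$, the point $0$ is typical and the differential of $\Gamma$ at $(0,\lambda)$ is invertible.

Near $0$, parametrize $M$ by $\phi(a)=a+\psi(a)$, with $a\in T$ and $\psi(a)\in N$. By implicit differentiation, $\psi'(a)$ is a smooth function of $H_0'(\phi(a))$, so $\psi'$ is differentiable at $0$. There is thus a homogeneous quadratic map $B$ such that
\begin{equation}\label{eq:psi}
\psi'(a)=B'(a)+o(|a|),\qquad \psi(a)=B(a)+o(|a|^2).
\end{equation}
Since $H'(0)P_0=0$, typicality also gives
\begin{equation}\label{eq:flat}
H'(\phi(a))\phi'(a)=o(|a|),\qquad H(\phi(a))=o(|a|^2).
\end{equation}

The function $\mathcal L=\tilde f-\ip{v}{\cdot}+\ip{\lambda}{H_0}$ satisfies $\nabla\mathcal L(0)=0$. Let $S\colon T\to\Rm$ be the differential of $\nabla\mathcal L|_M$ at $0$, and let $Q=P_0S$. Then $\nabla(\mathcal L\circ\phi)(a)=Qa+o(|a|)$, so $Q$ is symmetric. The differential of $\Gamma$ is $(a,\mu)\mapsto Sa+H_0'(0)^\top\mu$. It is onto, so $Q$ is invertible.

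Let $x=\phi(a)+u$ with $u\in\Rm$ small, and let $g\in\conv D(x)$. We have
\begin{align}
\phi'(a)^\top(g-\nabla\tilde f(x))&=o(|a|)+O(|u|),\label{eq:t1}\\
\phi'(a)^\top(\nabla\tilde f(x)-v)&=Qa+o(|a|)+O(|u|).\label{eq:t2}
\end{align}
The first line follows from (M1), \eqref{eq:flat} and the Lipschitz continuity of $H$ and $H'$. The second holds because $H_0\circ\phi=0$ and $\nabla\tilde f$ is Lipschitz.

Put $e=f-\tilde f$. Integrating along $t\mapsto\phi(ta)+u$ and using conservativity, we obtain
\begin{align}
e(\phi(a)+u)&=e(u)+o(|a|^2)+O(|a||u|),\label{eq:v1}\\
f_v(\phi(a)+u)&=f_v(u)+\tfrac12\ip{Qa}{a}+o(|a|^2)+O(|a||u|).\label{eq:v2}
\end{align}

\step{Third step: the normal directions.}
Let $K$ be the cone in (M2). For fixed $w$, only finitely many values of $s$ occur in $K$. Otherwise they would contain an interval, and $K$ would contain a definable curve with $\dot w=0$ and $\dot s=1$.

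Let $\zeta\in N$. By (M2), the cluster values of $e(t\zeta)/t$ as $t\to0^+$ belong to the finite set associated with $w=H'(0)\zeta$. They also form an interval, so the quotient has a limit $s(\zeta)$. Since $e$ is locally Lipschitz, $s$ is Lipschitz and positively homogeneous, and
\begin{equation}\label{eq:dir}
e(u)=s(u)+o(|u|)\qquad(u\in N,\ u\to0).
\end{equation}

The graph of $s$ lies in a definable set with finite fibers over $N$. Over each cell of a suitable decomposition, this set is a finite disjoint union of continuous graphs. Cells are connected, so $s$ follows one graph on each cell. Thus $s$ is definable.

Define
\[
\widehat G(\zeta)=\{(\Lambda H'(0))^\top:(H'(0)\zeta,s(\zeta),\Lambda)\in K\}\subset N.
\]
Lemma~\ref{lem:proj} applies to $s$ and $\widehat G$. The graph of $\conv\widehat G$ has dimension at most $d$, and it is invariant under dilations of $\zeta$. Therefore
\begin{equation}\label{eq:dim}
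\dim\bigcup_{\zeta\neq0}\conv\widehat G(\zeta)<d.
\end{equation}

Take a sequence as in \eqref{eq:blow} with $x=0$, and put $x_\ell=p_\ell+t_\ell\zeta_\ell$. By \eqref{eq:flat}, $H(x_\ell)/t_\ell\to H'(0)\zeta$. By \eqref{eq:v1} and \eqref{eq:dir}, $e(x_\ell)/t_\ell\to s(\zeta)$. Condition (M2) now gives
\[
G_0(\zeta)\subset\nabla\tilde f(0)+\widehat G(\zeta).
\]
By \eqref{eq:dim}, the fiber of $\mathcal B$ over $0$ is null. Since $v\notin\Gamma(\mathcal B_0)$, it follows that $(0,\lambda)\notin\mathcal B$. Set
\[
h(z)=s(z)+\ip{\nabla\tilde f(0)-v}{z},\qquad G(z)=\conv G_0(z/|z|)-v.
\]
Then $G(z)\subset N$ and $0\notin G(z)$. By Lemma~\ref{lem:proj}, $(h,G)$ is conservative on $N\setminus\{0\}$, so it is a sharp cone.

\step{Fourth step: conclusion.}
Use the coordinates \eqref{eq:chart} defined by $B$. A point $x=a+b$ equals $\phi(a)+u$, where $u=b-\psi(a)\in N$. By \eqref{eq:psi}, $u=z+o(|a|^2)$. Thus (N1) follows from \eqref{eq:v2} and \eqref{eq:dir}.

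Let $g=g_T+g_N\in\conv D(x)-v$. Since $B'$ is linear,
\[
y'(x)g=g_T+B'(a)^\top g_N+B'(g_T)^\top b=\phi'(a)^\top g+o(|a|)+O(|b|).
\]
Adding \eqref{eq:t1} and \eqref{eq:t2} gives (N2).

If $x\neq0$ and $|z|\geq|y|^2$, put $p=\phi(a)$ and $t=|z|$. Near $0$ we have $|p|^2<2t$ and $(x-p)/t=z/|z|+o(1)$. Hence (N3) follows from \eqref{eq:blow} and Carath\'eodory's theorem.
\end{proof}

\section{Algorithmic application}

Let $(f_i,D_i)$, $1\leq i\leq n$, be real-valued programs on $\Rm$. Then $f=\frac1n\sum_if_i$ and $D=\frac1n\sum_iD_i$ form a program. Let $\widetilde\nabla f_i$ be a Borel selection of $D_i$, for instance a piecewise gradient. To minimize $f_v$, we run
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\alpha_kd_k,\qquad d_k=\widetilde\nabla f_{i_k}(x_k)-v+\sigma\xi_k.
\end{equation}
The indices $i_k$ are uniform on $\{1,\ldots,n\}$, the vectors $\xi_k$ are standard Gaussian, and all these variables are independent. The stepsizes $\alpha_k>0$ are deterministic.

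\begin{theorem}[Convergence to local minimizers]\label{thm:sgd}
Let $v$ lie outside the null set $\mathcal N$ of Theorem~\ref{thm:main}. Let $x_0\in\Rm$ and $\sigma\geq0$, and suppose that $\sum_k\alpha_k=\infty$ and $\alpha_k\log k\to0$.
\begin{enumerate}
\item[\textup{(i)}] Almost surely on the event $\{\sup_k|x_k|<\infty\}$, the sequence \eqref{eq:sgd} converges to a point $\bar x$ with $v\in\conv D(\bar x)$.
\end{enumerate}
Suppose also that $\sigma>0$, that $(\alpha_k)$ is nonincreasing, and that $\alpha_{k+1}^{-1}-\alpha_k^{-1}\to0$.
\begin{enumerate}
\item[\textup{(ii)}] Almost surely on the same event, $\bar x$ is a local minimizer of $f_v$ with quadratic growth, and
\[
|x_k-\bar x|^2=O(\alpha_k\log k),\qquad \sum_{j<k}|f_v(x_j)-f_v(\bar x)|=O\Big(\sum_{j<k}\alpha_j\Big).
\]
\item[\textup{(iii)}] Each local minimizer of $f_v$ is the limit of $(x_k)$ with positive probability.
\end{enumerate}
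\end{theorem}

All the stepsize conditions hold for $\alpha_k=c(k+1)^{-\theta}$ with $0<\theta<1$. Under the hypotheses of (ii), the set of possible limits depends only on $f_v$, and not on the program that computes it.

The proof uses two lemmas. The first replaces $h$ by functions that are smooth off the origin. It follows the converse Lyapunov method for differential inclusions \cite{CLS}.

\begin{lemma}\label{lem:lyap}
Let $\bar x$ be a nondegenerate critical point of $(\varphi,\Delta)$. There are $\kappa>0$ and functions $W_1,W_2\colon N\to\R$, smooth off $0$ and positively homogeneous of degrees $1$ and $2$, with the following properties.
\begin{enumerate}
\item[\textup{(a)}] For $z\neq0$ and $g\in G(z)$, one has $|W_1(z)|\leq|z|$, $\ip{\nabla W_1(z)}{g}\geq\kappa$ and $\ip{\nabla W_2(z)}{g}\geq\kappa|z|$.
\item[\textup{(b)}] If $h$ takes a negative value, so does $W_1$. If $h>0$ off $0$, so is $W_2$.
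\item[\textup{(c)}] The $C^{1,1}$ function $V(x)=\ip{Qy}{y}+W_2(z)$ satisfies $\ip{\nabla V(x)}{g}\geq c\rho$ for all $x$ near $\bar x$ and all $g\in\Delta(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $N=\{0\}$, only (c) has content, and it follows from (N2). Assume that $N\neq\{0\}$. Let $\mu>0$ be the least norm of a vector in the sets $G(z)$. With $\mathbb B$ the closed unit ball of $N$, define
\[
G^\varepsilon(z)=\varepsilon\mathbb B+\conv\bigcup\big\{G(\zeta):|\zeta|=1,\ \big|\zeta-z/|z|\big|\leq\varepsilon\big\}.
\]
An \emph{$\varepsilon$-curve} is a solution $\gamma\colon[0,t]\to N\setminus\{0\}$ of $\dot\gamma\in-|\gamma|G^\varepsilon(\gamma)$. This notion is invariant under dilations. Put
\[
\mathcal A(\gamma)=h(\gamma(t))-h(\gamma(0))+\frac{\mu^2}{2}\int_0^t|\gamma|.
\]
By conservativity, every $0$-curve satisfies $\mathcal A(\gamma)\leq-\frac{\mu^2}{2}\int_0^t|\gamma|$.

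For $\varepsilon\leq1$, the $\varepsilon$-curves with $|\gamma(0)|=1$ and $t\leq1$ are uniformly Lipschitz and stay in a compact subset of $N\setminus\{0\}$. Their limits as $\varepsilon\to0$ are $0$-curves, because $G$ is graph-closed and convex-valued. Given $\delta>0$, we can therefore fix $\varepsilon>0$ such that $\mathcal A(\gamma)\leq\delta|\gamma(0)|$ when $t\leq1/2$, and $\mathcal A(\gamma)\leq0$ when $1/2\leq t\leq1$. Longer curves can be cut into pieces of the second kind. So $\mathcal A(\gamma)\leq\delta|\gamma(0)|$ for all $\varepsilon$-curves.

Let $W_0(z)=h(z)+\sup\mathcal A(\gamma)$, where the supremum is over the $\varepsilon$-curves starting at $z$. Then $W_0$ is positively homogeneous and $h\leq W_0\leq h+\delta|\cdot|$. It is Borel, because the supremum over curves of bounded duration is upper semicontinuous.

Let $|z|=1$ and $g\in G(z)$. Let $L$ be an operator on $N$ close to $\Id$. For small $s$, the segment $s\mapsto L(z-sg)$ becomes an $\varepsilon$-curve under the time change $ds=|\gamma|\,dt$. Concatenation of curves gives
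\[
W_0(L(z-sg))\leq W_0(Lz)-\mu^2s/2.
\]

Choose a smooth probability density $\pi$ on operators, supported close to $\Id$, and set $W(z)=\int W_0(Lz)\pi(L)\,dL$. This function is smooth near any $z_0\neq0$: write $z=L_zz_0$ with $L_z$ invertible and smooth in $z$, and substitute $LL_z$ for $L$. The last inequality gives $\ip{\nabla W(z)}{g}\geq\mu^2/2$. If the support of $\pi$ is small enough, then $|W-h|\leq2\delta|\cdot|$. For small $\delta$, the function $W$ is thus negative somewhere if $h$ is, and positive off $0$ if $h$ is. Let $W_1$ be a small positive multiple of $W$.

For $\eta>0$, let $R=(W^2+\eta^2|z|^2)^{1/2}$. For $g\in G(z)$,
\[
\ip{\nabla(WR)}{g}=\Big(R+\frac{W^2}{R}\Big)\ip{\nabla W}{g}+\eta^2\frac WR\ip{z}{g}\geq\eta|z|\Big(\frac{\mu^2}{2}-C\eta\Big).
\]
Fix $\eta$ small and set $W_2=\beta WR$, with $\beta>0$ to be chosen. This proves (a) and (b). The gradient of $W_2$ is smooth off $0$ and homogeneous of degree one, so it is Lipschitz.

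By (N2), for $g\in\Delta(x)$,
\[
\ip{\nabla V(x)}{g}=2|Qy|^2+\ip{\nabla W_2(z)}{z'(x)g}+o(\rho).
\]
If $|z|\leq|y|^2$, the middle term is at least $-C\beta|y|^2$, with $C$ independent of $\beta$. We fix $\beta$ so that this is at least $-|Qy|^2$. If $|z|\geq|y|^2$, then (N3) and (a) show that the middle term is at least $\kappa|z|/2$ near $\bar x$. This proves (c).
\end{proof}

Write $\E_k$ and $\Var_k$ for the mean and variance given the variables drawn before iteration $k$. For a function $Y$, put $\delta_kY=Y(x_{k+1})-Y(x_k)$. We use the following inequality.

\begin{fact}[Dubins--Savage \cite{DS}]\label{fact:DS}
Let $(M_k)$ be a square-integrable martingale with $M_0=0$ and predictable quadratic variation $\langle M\rangle_k$. For $a,b>0$, the probability that $M_k\geq a+b\langle M\rangle_k$ for some $k$ is at most $1/(1+ab)$.
\end{fact}

\begin{lemma}\label{lem:noreturn}
Let $(\alpha_k)$ be nonincreasing, and let $Y$ be bounded and continuous with $Y(\bar x)=0$. Suppose that there are $R,b>0$ and a neighborhood $U$ of $\bar x$ such that, for all large $k$,
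\[
\E_k\delta_kY\leq-\frac{b}{\alpha_k}\Var_k\delta_kY\qquad\text{on }\{x_k\in U,\ Y(x_k)\leq-R\alpha_k\}.
\]
Then, almost surely on $\{x_k\to\bar x\}$, we have $Y(x_k)>-(R+1/b)\alpha_k$ for all large $k$.
\end{lemma}

\begin{proof}
Let $\mathcal E_\ell$ be the event that $x_k\to\bar x$ and $x_k\in U$ for all $k\geq\ell$. Let $k\geq\ell$ be large, and suppose that $Y(x_k)\leq-(R+1/b)\alpha_k$. Stop the process at the first $j\geq k$ with $x_j\notin U$ or $Y(x_j)>-R\alpha_k$. Before that time, $\E_j\delta_jY\leq-(b/\alpha_k)\Var_j\delta_jY$, since $\alpha_j\leq\alpha_k$.

By Fact~\ref{fact:DS}, the stopped values of $Y$ rise by $\alpha_k/b$ with conditional probability at most $1/2$. They must do so on $\mathcal E_\ell$, where $Y(x_j)\to0$. So the conditional probability of $\mathcal E_\ell$ at time $k$ is at most $1/2$. By L\'evy's zero--one law, this conditional probability tends to $1$ almost surely on $\mathcal E_\ell$. There are therefore only finitely many such $k$ on $\mathcal E_\ell$. Take the union over $\ell$.
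\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Put $\Delta=\conv D-v$, $g_k=\E_kd_k\in\Delta(x_k)$ and $\eta_k=d_k-g_k$. While $x_k$ lies in a given bounded set, $d_k$ is the sum of a uniformly bounded vector and an independent Gaussian vector.

\step{First step: convergence.}
We use the following result of \cite[Propositions~1.3 and~3.27, Theorems~4.2 and~4.3]{BHS05}, which is also the basis of \cite[Theorem~4.2]{Tra}. Suppose that $\Delta$ is a convex-valued conservative field whose critical values have empty interior, that $(x_k)$ is bounded, and that for every $t>0$,
\begin{equation}\label{eq:noise}
\lim_{k\to\infty}\sup\Big\{\Big|\sum_{j=k}^{\ell}\alpha_j\eta_j\Big|:\sum_{j=k}^{\ell}\alpha_j\leq t\Big\}=0.
\end{equation}
Then the limit points of $(x_k)$ form a connected subset of the critical set.

When $\alpha_k\log k\to0$, condition \eqref{eq:noise} holds almost surely for uniformly sub-Gaussian martingale differences \cite[Proposition~4.4]{Ben}. Apply this to $\eta_k\mathbf 1_{\{|x_k|\leq r\}}$ for each integer $r$. By Theorem~\ref{thm:main}, the critical set is discrete and countable. This proves (i).

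Now assume the additional hypotheses. Since the critical set is countable, we may fix a critical point $\bar x$ and work on $\mathcal E=\{x_k\to\bar x\}$. Let $\rho_k$ be the value of $\rho$ at $x_k$. A function $Y$ defined near $\bar x$ will be extended to $\Rm$ as $\omega Y+1-\omega$. Here $\omega\colon\Rm\to[0,1]$ is a smooth cutoff with small support that equals $1$ near $\bar x$. Unless stated otherwise, the estimates below hold for large $k$ on $\{x_k\in U\}$, where $U$ is a sufficiently small neighborhood of $\bar x$.

\step{Second step: an averaged bound.}
Take $V$ from Lemma~\ref{lem:lyap}. Its gradient is Lipschitz, and $|V|+|\nabla V|^2\leq C\rho$ on $U$. Hence
\begin{equation}\label{eq:drift}
\E_k\delta_kV\leq-c_0\alpha_k\rho_k+C_0\alpha_k^2,\qquad \Var_k\delta_kV\leq C\alpha_k^2(\rho_k+\alpha_k^2),
\end{equation}
with $c_0>0$. If $V(x_k)\leq-R\alpha_k$, then $\rho_k\geq R\alpha_k/C$. Lemma~\ref{lem:noreturn} therefore applies for large $R$. It shows that $X_k=V(x_k)/\alpha_k$ is bounded below, almost surely on $\mathcal E$.

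Since $\alpha_{k+1}^{-1}-\alpha_k^{-1}\to0$, we also have $\alpha_k/\alpha_{k+1}\to1$. Thus
\[
\E_kX_{k+1}-X_k\leq-c_0\rho_k+C_0\alpha_k+o(\rho_k+\alpha_k),\qquad \Var_kX_{k+1}\leq C(\rho_k+\alpha_k).
\]
Let $S_k=\sum_{j<k}(\rho_j+\alpha_j)$, which tends to infinity. By the strong law for square-integrable martingales, the martingale part of $X_k$ is $o(S_k)$ almost surely on $\mathcal E$. As $X_k$ is bounded below, we obtain
\begin{equation}\label{eq:avg}
c_0\sum_{j<k}\rho_j\leq C_0\sum_{j<k}\alpha_j+o(S_k)\qquad\text{almost surely on }\mathcal E.
\end{equation}
By (N1), this gives the last estimate in (ii). It also gives a deterministic $R_0$ such that $\rho_k\leq R_0\alpha_k$ infinitely often, almost surely on $\mathcal E$.

\step{Third step: negative curvature.}
Suppose that $Q$ has a unit eigenvector $u$ with a negative eigenvalue. Let $P(x)=\ip{u}{y}^2$. By (N2), $\ip{\nabla P(x)}{g}\leq o(\rho)$ for $g\in\Delta(x)$. Moreover, $\nabla^2P(\bar x)=2uu^\top$ and $\E_k\ip{u}{d_k}^2\geq\sigma^2$. For any $\varepsilon>0$, Taylor's formula therefore gives, after shrinking $U$,
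\[
\E_k\delta_kP\geq-\varepsilon\alpha_k\rho_k+\sigma^2\alpha_k^2/2.
\]

Choose $\beta=2(C_0+1)/\sigma^2$ and $\varepsilon=c_0/(2\beta)$. Then $V-\beta P$ satisfies \eqref{eq:drift} with $c_0/2$ and $-1$ in place of $c_0$ and $C_0$. It also satisfies the other bounds used in the second step. For this function, \eqref{eq:avg} reads $S_k=o(S_k)$. Hence $\mathcal E$ has probability zero.

\step{Fourth step: linear descent.}
Suppose that $h$ takes a negative value. Let $Y(x)=W_1(z)+|y|^2$, whose extension is Lipschitz. If $Y(x_k)\leq-R\alpha_k$, then $|z_k|\geq|y_k|^2+R\alpha_k$, because $|W_1(z)|\leq|z|$. By (N3) and Lemma~\ref{lem:lyap}(a), it follows that $\ip{\nabla Y(x_k)}{g_k}\geq\kappa/2$.

For $x\in U$ with $z\neq0$ and for every $u\in\Rm$,
\[
|Y(x+u)-Y(x)-\ip{\nabla Y(x)}{u}|\leq C|u|^2/|z|.
\]
When $|u|\leq|z|/4$, this follows from the bound $C/|z|$ on the Hessian. Otherwise it follows from Lipschitz continuity. On $\{Y(x_k)\leq-R\alpha_k\}$, we deduce
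\[
\E_k\delta_kY\leq-\alpha_k(\kappa/2-C/R),\qquad \Var_k\delta_kY\leq C\alpha_k^2.
\]
By Lemma~\ref{lem:noreturn}, there is a deterministic $R_1$ such that $Y(x_k)>-R_1\alpha_k$ eventually, almost surely on $\mathcal E$.

Choose $\zeta\in N$ with $W_1(\zeta)=-1$, and fix $t>0$. Suppose that $\rho_k\leq R_0\alpha_k$ and $|d_k+t\zeta|\leq1$. Then $\chi(x_{k+1})=\chi(x_k)-\alpha_kd_k+o(\alpha_k)$. For large $k$, it follows that
\[
|z_{k+1}-\alpha_kt\zeta|\leq(R_0+2)\alpha_k,\qquad |y_{k+1}|^2\leq(R_0+1)\alpha_k.
\]
Hence $Y(x_{k+1})\leq(C-t)\alpha_k$, with $C$ independent of $t$. Take $t=C+R_1$, so that $Y(x_{k+1})\leq-R_1\alpha_{k+1}$.

Since $\sigma>0$, the conditional probability of $|d_k+t\zeta|\leq1$ is bounded below on $\{x_k\in U\}$. By the second step and the conditional Borel--Cantelli lemma, $Y(x_{k+1})\leq-R_1\alpha_{k+1}$ occurs infinitely often, almost surely on $\mathcal E$. So $\mathcal E$ again has probability zero.

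By Lemma~\ref{lem:conseq}, the last two steps leave only local minimizers with quadratic growth as possible limits.

\step{Fifth step: local minimizers.}
Let $\bar x$ be a local minimizer. By Lemmas~\ref{lem:conseq} and~\ref{lem:lyap}, we have $c|x-\bar x|^2\leq V\leq C\rho$ on $U$. The extension of $V$ is at least some $\nu>0$ outside $U$. We take $U$ bounded, with no other critical point in its closure. As in the second step,
\[
X_{k+1}\leq X_k-c\rho_k-\frac{\alpha_k}{\alpha_{k+1}}\ip{\nabla V(x_k)}{\eta_k}+C\alpha_k|d_k|^2.
\]
For small $\lambda>0$, the Cauchy--Schwarz inequality and the sub-Gaussian bounds give
\[
\E_ke^{\lambda X_{k+1}}\leq\exp\big(\lambda X_k-c\lambda\rho_k+C\lambda^2\rho_k+C\alpha_k\big)\leq\exp\big(\lambda(1-c_1\alpha_k)X_k+C_1\alpha_k\big).
\]

Fix a large $\ell$, and let $\tau$ be the first $k\geq\ell$ with $x_k\notin U$. Put $m_k=\E_\ell[e^{\lambda X_k}\mathbf 1_{\{\tau\geq k\}}]$. Jensen's inequality gives $m_{k+1}\leq e^{C_1\alpha_k}m_k^{1-c_1\alpha_k}$. By induction,
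\[
m_k\leq\max\{e^{\lambda X_\ell},e^{C_1/c_1}\}\qquad\forall k\geq\ell.
\]
By Markov's inequality and the Borel--Cantelli lemma, $X_k\leq(2/\lambda)\log k$ eventually, almost surely on $\{\tau=\infty\}$. Taking the union over $\ell$ completes the proof of (ii).

Finally, $\{X_\ell\leq1\}$ has positive probability because $\sigma>0$. On this event, the conditional probability of $\tau<\infty$ is at most $C\sum_{k\geq\ell}e^{-\lambda\nu/\alpha_k}$. This is less than $1$ for large $\ell$, since $\alpha_k\log k\to0$. On $\{\tau=\infty\}$, assertion (i) forces $x_k\to\bar x$. This proves (iii).
\end{proof}

\section{Programs and Whitney stratification}\label{sec:strat}

A tilt acts linearly on the graph of a function, so it cannot make that graph Whitney stratifiable. Nevertheless, the local topology of a generic tilt is that of a definable function.

\begin{proposition}[Morse lemma]\label{prop:morse}
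Let $(f,D)$ be a real-valued program and let $v\notin\mathcal N$. Near each critical point $\bar x$, there are topological coordinates in which $f_v-f_v(\bar x)$ equals $\frac12\ip{Qy}{y}+h(z)$. Near every other point, there are topological coordinates in which $f_v$ is affine.
\end{proposition}

\begin{proof}
At a noncritical point, $f_v$ increases at a uniform rate along some direction. It can then replace the corresponding linear coordinate.

At a critical point, work in the chart $\chi$. Let $\varphi_1=f_v\circ\chi^{-1}-f_v(\bar x)$ and $\varphi_0=\frac12\ip{Qy}{y}+h(z)$. Let $\Phi_t$ be the flow of the Lipschitz vector field $(2Qy,\nabla W_2(z))$. For $|t|\leq1$, this flow changes $\rho$ by a bounded factor.

Along the flow, $\varphi_0$ increases at rate at least $c\rho$, by Lemma~\ref{lem:lyap}(a). Near $0$ the same holds for $\varphi_1$, by Lemma~\ref{lem:lyap}(c) and \eqref{eq:orth}. By (N1), $\varphi_1-\varphi_0=o(\rho)$. So for each small $p\neq0$, there is a unique $t(p)\in[-1,1]$ with $\varphi_1(\Phi_{t(p)}p)=\varphi_0(p)$. The function $t$ is continuous and tends to $0$ with $p$.

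The map $p\mapsto\Phi_{t(p)}p$ thus extends continuously to $0$. Exchanging $\varphi_0$ and $\varphi_1$ gives a second continuous map. The two maps are inverse to each other near $0$, because both functions are strictly monotone along the flow.
\end{proof}

One feature of the definable theory does not survive. An \emph{active manifold} for $\varphi$ at a critical point $\bar x$ is a $C^1$ manifold through $\bar x$ with two properties. The restriction of $\varphi$ to it is $C^1$, and $\dist(0,\partial^c\varphi)$ is bounded away from zero on its complement near $\bar x$. The usual definition asks for more smoothness.

\begin{proposition}\label{prop:noactive}
There is a convex piecewise-$C^\infty$ function $f\colon\R^2\to\R$ with three pieces and a negligible interface such that, for all $v$ in a set of positive measure, $f_v$ has a minimizer with no active manifold.
\end{proposition}

\begin{proof}
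The proof of \cite[Proposition~4.5]{Tra} provides a compact set $E\subset\R$ of positive measure and a compactly supported $C^\infty$ function $\omega$. This function vanishes to infinite order on $E$, and its simple zeros accumulate at every point of $E$. Rescale it so that $|\omega''|\leq2$, and set
\[
f(x_1,x_2)=x_1^2+\max\{x_2,\,-x_2,\,\omega(x_1)\}.
\]
The three pieces are convex, and the interface lies in three smooth curves.

Let $v=(2e,\lambda)$ with $e\in E$ and $0<\lambda<1$. These tilts form a set of positive measure. Consider the arc $\gamma(t)=(t,\max\{\omega(t),0\})$. The subdifferential of $f$ at $\gamma(t)$ contains $(2t,\lambda)$ if $\omega(t)\leq0$. It contains $(2t+(1-\lambda)\omega'(t),\lambda)$ if $\omega(t)>0$. Hence $\gamma(e)$ minimizes $f_v$, and $\dist(0,\partial^cf_v(\gamma(t)))\to0$ as $t\to e$.

An active manifold at $\gamma(e)$ would therefore contain $\gamma(t)$ for all $t$ near $e$. The arc has a corner at each simple zero of $\omega$, so the manifold would have dimension two. Then $f$ would be differentiable at $\gamma(e)=(e,0)$. This is false, because $f(e,x_2)=e^2+|x_2|$.
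\end{proof}

\begin{remark}
Theorem~\ref{thm:main} fails if the smooth maps in Definition~\ref{def:program} are only required to have H\"older derivatives. On $\R$, let $f'(x)=\sum_{j\geq0}2^{-j}\cos(2^jx)$. This function is H\"older continuous of every order below one and nowhere differentiable \cite{Har}. For the pair $(f_v,f'-v)$, condition (N3) forces $N=\{0\}$. Condition (N2) would then make $f'$ differentiable at the critical point. Thus, for every $v$ in the nontrivial interval $f'(\R)$, critical points exist and all of them are degenerate.
\end{remark}

\end{document}
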